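# The Price of a Curved Surrogate Loss: Lower Bounds for Policies and Policy Values on Any Fixed Linear Sieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu, Sasaki, and Wan (2025) estimate an optimal classification policy and its value by minimizing a smooth, strictly convex surrogate loss over a linear sieve. We bound what this method can achieve with any $C^2$ loss of positive curvature and any unpenalized linear sieve chosen independently of the data. The model is heteroskedastic binary choice with $d\ge2$ covariates and a margin condition, and the optimal policy thresholds one unknown covariate. Worst cases include discrete covariate distributions. With Lipschitz choice probabilities, the best sieve has worst-case regret of exact order $(\log n/n)^{2/(d+2)}$, and a histogram attains it. With the hinge loss, which the method excludes, the best sieve has regret $n^{-1/2}$ up to a logarithm in every dimension. With Hölder smoothness $h>1$, the lower bound for curved losses becomes $n^{-2h/(3h+d-1)}$. The lower bounds for curved losses carry over to the plug-in value estimator, which cannot be uniformly root-$n$ consistent when $h<d-1$. With two covariates, some curved loss and sieve give uniform root-$n$ Gaussian inference on the value if and only if $h>1$.

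## 1 Introduction

Maximum score estimation (Manski, 1975), utility-based prediction (Elliott and Lieli, 2013), and empirical welfare maximization (Kitagawa and Tetenov, 2018) all optimize a discontinuous criterion. Convex surrogates make the optimization tractable, and they recover the optimal policy when the function class is unrestricted (Zhang, 2004; Bartlett, Jordan, and McAuliffe, 2006).

Liu, Liu, Sasaki, and Wan (2025), henceforth LLSW, use surrogates for inference. A strictly convex loss selects one representative $g_*$ among all functions with the optimal sign, and for this reason they set the hinge loss aside. They estimate $g_*$ on a linear sieve and obtain a root-$n$ Gaussian limit for the plug-in policy value. At the usual sieve approximation rates, their conditions require $g_*$ to have smoothness $h>5d/2$.

The policy and its value depend on $g_*$ only through its sign. One may therefore hope that a well-chosen loss or sieve would make smoothness unnecessary when the optimal policy is simple.

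This paper shows that no such choice exists among $C^2$ losses with positive second derivative, which we call *curved*. They include the logistic, exponential, and squared losses used by LLSW. Our lower bounds cover every unpenalized linear sieve fixed before seeing the data, with no condition on its dimension or regularity. They hold even if the optimal policy thresholds a single covariate and the sieve contains every such rule. The worst case is over all covariate distributions satisfying a margin condition, and the distributions we construct are discrete.

The bounds come from the curvature of the loss. For the same threshold policies, the hinge loss on an additive sieve has a rate exponent that does not depend on $d$. Table 1 compares the three types of loss.

| Loss | Function class | Worst-case regret | Reference |
|---|---|---|---|
| 0–1 | Affine functions | At most $n^{-2/3}$, up to a logarithm | Massart and Nédélec (2006); Kitagawa and Tetenov (2018) |
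| Hinge | Best fixed linear sieve | $n^{-1/2}$, up to $\sqrt{\log n}$ | Theorem 5.3 |
| Curved | Best fixed linear sieve | Exact order $(\log n/n)^{2/(d+2)}$ | Theorems 5.1 and 5.2 |

*Table 1: Regret over the class $\mathcal T_1$ of Section 2, which has threshold policies, Lipschitz choice probabilities, and $d\ge2$.*

The main technical step is Lemma A.2. It shows that a single linear relation among the values of the sieve functions on a grid can be turned into a policy error. A sieve that avoids this error must fit arbitrary values on the grid, and it then fits noise. On the support we select, the first-order conditions involve only one Lagrange multiplier. This lets us treat nonlinear estimators without an asymptotic linearization.

The closest earlier lower bounds are those of Daniely, Linial, and Shalev-Shwartz (2014), who also allow general feature maps. They bound approximation ratios for agnostic learning of large-margin halfspaces in growing dimension, and their bounds apply to the hinge loss as well. We study rates in $n$ for a correctly specified policy class in fixed dimension, where the hinge loss behaves differently. Long and Servedio (2010), Awasthi et al. (2015), and Diakonikolas, Gouleakis, and Tzamos (2019) show that convex surrogates can fail under label noise for particular feature sets. Kitagawa, Sakaguchi, and Tetenov (2026) single out the hinge loss when constraints exclude the first-best policy, whereas our sieves may contain that policy. Liu, Liu, Sasaki, and Wan (2026) give distributional conditions under which a linear-index surrogate is consistent.

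For the squared loss the estimator is linear in the outcomes. The limited adaptivity of linear estimators is a familiar theme in regression (Korostelev and Tsybakov, 1993; Suzuki and Nitanda, 2021), but those arguments rely on linearity and do not apply to logistic or exponential fits. For the optimal value, Luedtke and van der Laan (2016), Chen, Chen, and Gao (2025), and Whitehouse et al. (2026) give sufficient conditions for root-$n$ inference. We add necessary conditions for the surrogate plug-in estimator.

Section 2 gives the model, and Section 3 explains the two sources of error. Sections 4, 5, and 6 treat identification, the estimated policy, and the estimated value. Section 7 concludes, and the appendix contains the proofs.

## 2 Setup and Examples

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with law $P$, where $X_i\in\mathcal X=[0,1]^d$, $d\ge2$, and $Y_i\in\{-1,1\}$. Write $U(x)=\mathbb E[Y\mid X=x]$, and let $\mathbb E_n$ denote the sample mean. A function $g$ takes the action $\operatorname{sgn}g(x)$, with $\operatorname{sgn}0=1$. Its value and regret are
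$$
V(g)=P\{Y=\operatorname{sgn}g(X)\},\qquad R(g)=V_0-V(g)=\mathbb E\big[|U(X)|\,\mathbf 1\{\operatorname{sgn}g(X)\ne\operatorname{sgn}U(X)\}\big],
$$
where $V_0=V(U)$ is the optimal value. In the notation of LLSW, the weights are $\psi^\pm=(1\mp Y)/2$, and there is no nuisance parameter.

**Assumption 2.1 (Model):** There is an index $\ell(x)=\theta'x-b$ with $\|\theta\|=1$ such that:

(i) **(Heteroskedasticity)** $U=w\ell$ on $\mathcal X$, where $1/16\le w(x)\le1/4$ and $|U(x)|\le1/2$.

(ii) **(Margin)** $P(|\ell(X)|\le s)\le4s$ for all $s>0$.

The numerical constants are fixed for concreteness. Part (ii) is the tail form of the margin condition, which LLSW discuss after their Assumption 6.1.

Let $\mathcal P$ be the set of these distributions. Let $\mathcal T\subset\mathcal P$ contain those with a *threshold policy*, meaning that $\theta$ or $-\theta$ is a coordinate vector.

For $h\ge1$, the subclasses $\mathcal P_h$ and $\mathcal T_h$ also require $U$ to lie in the unit Hölder ball. That is, its partial derivatives of order at most $\lceil h\rceil-1$ are bounded by one, and those of order $\lceil h\rceil-1$ are Hölder with exponent $h-\lceil h\rceil+1$ and constant one.

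**Assumption 2.2 (Curved Loss):** The loss $\phi:\mathbb R\to[0,\infty)$ is twice continuously differentiable, $\phi'(0)<0$, and $\phi''>0$ everywhere.

The surrogate risk is $L^*(g)=\mathbb E\,\phi(Yg(X))$, and $g_*$ is its unrestricted minimizer. For the squared, exponential, and logistic losses, $g_*$ equals $U$, $\operatorname{artanh}U$, and $2\operatorname{artanh}U$, respectively. It therefore has the smoothness of $U$.

Throughout, $c$ and $C$ denote positive constants that depend only on $\phi$, $d$, $h$, and the number $m$ of folds introduced in Section 5.

### 2.1 Example I: Maximum Score

Let $\zeta$ be uniform on $[-1,1]$ and independent of $X$. Then $Y=\operatorname{sgn}\{\ell(X)+\zeta/w(X)\}$ has conditional mean $w\ell$. Assumption 2.1 thus describes Manski's model, with an error scale that varies by at most a factor of four. The maximum score estimator has regret $O((\log n/n)^{2/3})$ uniformly over $\mathcal P$, and its in-sample value is root-$n$ asymptotically normal. A short derivation follows Lemma A.3. ▲

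### 2.2 Example II: Welfare Maximization

Suppose that a fair coin assigns a treatment $A\in\{0,1\}$ and that the outcome is $\widetilde Y\in\{-1,1\}$. Put $Y=(2A-1)\widetilde Y$. The conditional average treatment effect is $2U$, inverse propensity weighting gives $\psi^\pm=1\mp Y$, and the welfare regret is $2R(g)$. Our results apply to this experiment with these weights. ▲

## 3 Issues

We say that a linear space $\mathcal G$ *interpolates* a finite set $T$ if every vector in $\mathbb R^T$ is the restriction of some $g\in\mathcal G$. This section explains informally why a sieve makes errors whether or not it interpolates a given grid.

### 3.1 A Sieve That Interpolates

If the covariates are supported on an interpolated set, the estimator decides each point by its own majority vote. We can give each point just enough probability that the vote is wrong with constant probability. A finer grid then produces more regret.

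### 3.2 A Sieve That Does Not Interpolate

Otherwise, there is a subset $T$ of the grid on which the sieve satisfies exactly one relation $\sum_x\alpha_xg(x)=0$, normalized by $\sum_x|\alpha_x|=1$. Give the point $x$ probability $|\alpha_x|$. The population least squares fit is then
$$
g(x)=U(x)-\lambda\operatorname{sgn}\alpha_x,\qquad\lambda=\sum_x\alpha_xU(x).
$$
Equalizing residuals on a minimal dependent set is a classical device of Chebyshev approximation (Cheney, 1966).

Changing $w$ away from the decision boundary leaves the optimal policy unchanged. It does move $\lambda$, however, and so it changes decisions near the boundary. The proof adapts this idea to a general curved loss while preserving smoothness and the margin condition.

## 4 Identification on a Sieve

Theorem 4.1 of LLSW minimizes $L^*$ over all measurable functions. Our first result measures the cost of using a finite-dimensional space instead, before any sampling error arises.

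**Theorem 4.1 (Identification Error):** *Let Assumption 2.2 hold and let $h\ge1$. For every linear space $\mathcal G$ of dimension $k\ge1$, there is a finitely supported $P\in\mathcal T_h$ under which $L^*$ attains its minimum over $\mathcal G$ and every minimizer $g$ satisfies*
$$R(g)\ge c\,k^{-2h/d}.$$

Containing the optimal policy does not help. For example, the affine functions contain an optimal policy for every $P\in\mathcal P$, and the theorem applies to every finite-dimensional enlargement of them.

For $h=1$ the order is exact. On a histogram with cells of side $t$, the minimizer can err only in cells that meet the boundary, and these cells contribute at most $Ct^2$ to the regret.

## 5 Estimation of the Optimal Policy

### 5.1 The Estimator

Let $\mathcal G_n$ be any nonrandom linear space of measurable functions on $\mathcal X$, of finite or infinite dimension. Split the sample into a fixed number $m\ge1$ of folds $I_1,\dots,I_m$ whose sizes differ by at most one. Following LLSW, define
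$$
\widehat g_v\in\arg\min_{g\in\mathcal G_n}\sum_{i\in I_v}\phi(Y_ig(X_i)),\qquad\widehat g=\frac1m\sum_{v=1}^m\widehat g_v. \tag{5.1}
$$
The lower bounds hold for any measurable choice among minimizers, and for any convention when no minimizer exists.

### 5.2 Lower and Upper Bounds for Curved Losses

Define
$$
\rho_n=\begin{cases}(\log n/n)^{2/(d+2)}&\text{if }h=1,\\ n^{-2h/(3h+d-1)}&\text{if }h>1.\end{cases}
$$

**Theorem 5.1 (Lower Bound for Every Sieve):** *Let Assumption 2.2 hold and let $h\ge1$. There is $c>0$ such that, for every sequence $(\mathcal G_n)$, there are finitely supported $P_n\in\mathcal T_h$ under which*
$$\mathbb P\{R(\widehat g)\ge c\rho_n\}\to1.$$

For the upper bounds, partition $\mathcal X$ into cubes of side $t$, where $1/t$ is an integer. The *histogram sieve* consists of the functions that are constant on each cube. We allow the fitted value $\pm\infty$ in a cube whose outcomes all agree.

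**Theorem 5.2 (Upper Bounds):** *Let $m=1$ and $t\asymp(\log n/n)^{1/(2h+d)}$.*

*(i) For $h=1$, any loss satisfying Assumption 2.2 and the histogram sieve give*
$$\sup_{P\in\mathcal P}\mathbb E\,R(\widehat g)\le C(\log n/n)^{2/(d+2)}.$$

*(ii) For $h>1$, the squared loss and piecewise polynomials of degree $\lceil h\rceil-1$ give*
$$\sup_{P\in\mathcal P_h}\mathbb E\,R(\widehat g)\le C(\log n/n)^{(4h+2)/(6h+3d)}.$$

Thus, for every curved loss, the histogram is a rate-optimal sieve on every class between $\mathcal T_1$ and $\mathcal P$. The logarithm is part of the optimal rate.

**Remark 1:** For $h>1$, $\rho_n$ equals the rate of Mammen and Tsybakov (1999) for learning an arbitrary boundary of smoothness $h$, although our boundaries are coordinate hyperplanes. It is slower than the rate $n^{-2h/(2h+d)}$ available when the covariate density is bounded above and below (Audibert and Tsybakov, 2007). Our upper and lower exponents differ for $h>1$, and we do not determine the exact rate in that range. ▲

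### 5.3 The Hinge Loss

The *additive sieve* consists of the functions $\sum_{j=1}^df_j(x_j)$, where each $f_j$ is constant on the intervals of a regular partition of $[0,1]$ with mesh $t$.

**Theorem 5.3 (Hinge Loss):** *Let $\phi(y)=\max\{1-y,0\}$ in (5.1).*

*(i) With $m=1$, the additive sieve with $t\asymp(\log n/n)^{1/4}$ gives $\sup_{P\in\mathcal T}\mathbb E\,R(\widehat g)\le C(\log n/n)^{1/2}$.*

*(ii) For every sequence $(\mathcal G_n)$, there are $P_n\in\mathcal T_1$ under which $\mathbb P\{R(\widehat g)\ge cn^{-1/2}\}\to1$.*

Part (i) uses the standard clipping argument (Steinwart and Christmann, 2008). Its interest lies in the comparison with Theorem 5.1. On $\mathcal T_h$ with $h<d-1$, the hinge loss on one simple sieve is polynomially faster than every curved loss on every fixed linear sieve.

The unrestricted hinge minimizer is $\operatorname{sgn}U$, which does not depend on $w$. The minimizer of a curved loss does depend on $w$, and no sieve can keep this dependence from affecting the sign.

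## 6 Estimation and Inference for the Optimal Policy Value

Let $\widehat V_n(g)=\mathbb E_n\mathbf 1\{Y=\operatorname{sgn}g(X)\}$. The value estimator of LLSW is $\widehat V_n(\widehat g)$. Its Gaussian limit rests on the negligibility of the empirical regret
$$\widehat R(\widehat g),\qquad\text{where}\quad\widehat R(g)=\widehat V_n(g_*)-\widehat V_n(g).$$
Theorem 5.1 does not by itself bound this quantity. The same data are used to fit and to evaluate the policy, so optimism could offset regret. The next theorem shows that no sieve achieves this cancellation uniformly.

**Theorem 6.1 (Plug-in Value):** *(i) Under the assumptions and along the distributions of Theorem 5.1, $\mathbb P\{|\widehat R(\widehat g)|\ge c\rho_n\}\to1$.*

*(ii) Both bounds in Theorem 5.2 also hold with $|\widehat R(\widehat g)|$ in place of $R(\widehat g)$.*

Call the estimator *oracle equivalent* on a class if $\sqrt n\,\widehat R(\widehat g)\to_p0$ along every sequence of distributions in that class.

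**Corollary 6.1:** *(i) If $1\le h\le d-1$, no curved loss and no sequence of sieves is oracle equivalent on $\mathcal T_h$.*

*(ii) If $h=1$ or $1<h<d-1$, then for every curved loss and every sequence of sieves there are $P_n\in\mathcal T_h$ with*
$$\sqrt n\,|\widehat V_n(\widehat g)-V_0|\to_p\infty.$$
*Along these distributions, any interval of length $O_p(n^{-1/2})$ containing $\widehat V_n(\widehat g)$ has coverage tending to zero.*

*(iii) If $h>(3d-4)/2$, the estimator of Theorem 5.2(ii) is oracle equivalent on $\mathcal P_h$, and along every sequence in $\mathcal P_h$,*
$$\frac{\sqrt n\,\{\widehat V_n(\widehat g)-V_0\}}{\sqrt{V_0(1-V_0)}}\to_d\mathcal N(0,1).$$

For $d=2$, which is the dimension in the simulations and application of LLSW, parts (ii) and (iii) give the exact threshold $h>1$. For general $d$, the threshold for oracle equivalence lies between $d-1$ and $3d/2-2$.

**Remark 2:** These results limit how far Theorem 6.1 of LLSW can be extended, and they do not contradict it. In their notation, its conditions include $\sqrt nB_k\to0$ and $k^4\xi_k^2/n\to0$. With $B_k\asymp k^{-h/d}$ and $\xi_k^2\asymp k$, this requires $h>5d/2$. Corollary 6.1 shows that, if the covariate distribution is unrestricted apart from the margin condition, smoothness of order $d$ is necessary. ▲

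## 7 Conclusion

For threshold policies with Lipschitz choice probabilities, no fixed linear sieve improves on the worst-case rate of the histogram when the loss is curved. For $d\ge3$, the hinge loss does better by a power of $n$. Curved losses also need smoothness proportional to $d$ before the plug-in value is uniformly root-$n$ consistent, while maximum score needs none.

The lower bounds use discrete covariates, and they do not cover penalties or data-dependent sieves. The exact regret rate for $h>1$ and the exact value threshold for $d\ge3$ remain open.

# Appendix

## A Proofs

Rescaling the loss does not change its minimizers, so we assume $\phi'(0)=-1$. Put $\kappa=1/8$, $a_*=\operatorname{sgn}U$, and
$$\Psi_u(y)=\tfrac{1+u}2\phi(y)+\tfrac{1-u}2\phi(-y).$$
Then $\Psi_u'(0)=-u$. Since $\phi(y)\ge\max\{-y,0\}$, we also have $\Psi_u(y)\ge(1-|u|)|y|/2$. Both facts hold for the hinge loss too.

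### A.1 Proofs for Section 4: Identification on a Sieve

**Lemma A.1:** *Under Assumption 2.2, there are $z_0>0$ and $A\ge1$ with the following property. For $|u|\le3/4$ and $|z|\le z_0$, the equation $\Psi_u'(y)=-z$ has a unique solution $G(u,z)$. The function $G$ is continuously differentiable, and $\partial_uG$ and $-\partial_zG$ take values in $[1/A,A]$.*

**Proof of Lemma A.1:** The function $\Psi_u$ is coercive and $\Psi_u''>0$, so there is a unique solution at $z=0$. The implicit function theorem and compactness extend it to a rectangle, where, with $y=G(u,z)$,
$$\partial_zG=-\frac1{\Psi_u''(y)},\qquad\partial_uG=-\frac{\phi'(y)+\phi'(-y)}{2\Psi_u''(y)}.$$
At $z=0$ we have $(1+u)\phi'(y)=(1-u)\phi'(-y)$. One of $y$ and $-y$ is nonpositive, and $\phi'$ is negative there. Hence both sides are negative and $\partial_uG>0$. After decreasing $z_0$, continuity and compactness give $A$. ■

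For integers $K\ge1$ and $1\le q\le d$, define
$$
t=\frac1{2K},\qquad\Gamma=\{0,t,\dots,\tfrac12\}^q\times\{0\}^{d-q},\qquad x_\circ=(1,\dots,1),\qquad N=(K+1)^{q-1}\le t^{1-q}.
$$

**Lemma A.2 (One Relation Forces an Error):** *Let Assumption 2.2 hold and let $h\ge1$. There is $c_0=c_0(\phi,d,h)>0$ such that the following holds with $\delta=c_0t^h$. Suppose that a linear space $\mathcal G$ does not interpolate $\Gamma\cup\{x_\circ\}$. Then there are $P\in\mathcal T_h$, with covariate support $T\subseteq\Gamma\cup\{x_\circ\}$ and masses $\mu_x$, and a set $B\subseteq T$, such that:*

*(a) $\mu_x\ge\delta/N$ and $|U(x)|\ge\kappa\delta$ on $T$, and $\mu(B)\ge\delta/4$.*

*(b) For every array $(\widehat\mu_x,\widehat u_x)_{x\in T}$ with*
$$\mu_x/2\le\widehat\mu_x\le2\mu_x,\qquad|\widehat u_x-U(x)|\le\kappa\delta/2,\tag{A.1}$$
*the criterion $\sum_{x\in T}\widehat\mu_x\Psi_{\widehat u_x}(g(x))$ attains its minimum over $\mathcal G$, and every minimizer takes the wrong action at every point of $B$.*

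**Proof of Lemma A.2:** Put $\epsilon=128dA^2\delta$ and $z_1=30\kappa\delta$. Take $c_0$ small enough that $\epsilon\le t/4$ and $z_1\le z_0$. Step 3 imposes one further upper bound on $c_0$. The minimum in (b) is always attained, because the criterion is coercive on the subspace $\mathcal G|_T$ of $\mathbb R^T$.

**Step 1: Reduction to one relation.** Suppose first that every $g\in\mathcal G$ vanishes at $x_\circ$. Put mass $\delta$ at $x_\circ$ and the rest at the origin, and take $U(x)=\kappa(x_1-1-\delta)$ and $B=\{x_\circ\}$. The claims hold because $\operatorname{sgn}0=1$ while $U(x_\circ)<0$.

Otherwise, choose a minimal $S\subseteq\Gamma$ such that $T=S\cup\{x_\circ\}$ is not interpolated. The set $S$ is nonempty, and removing any of its points from $T$ leaves an interpolated set. Hence $\mathcal G|_T$ has codimension one:
$$\mathcal G|_T=\Big\{y\in\mathbb R^T:\sum_x\alpha_xy_x=0\Big\},\qquad\sum_x|\alpha_x|=1.\tag{A.2}$$
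We may replace $\alpha$ by $-\alpha$. Write $\nu(E)=\sum_{x\in E}|\alpha_x|$.

**Step 2: Choice of the boundary.** For a coordinate $\iota\le q$, a *layer* is a set $\{x\in T:x_\iota=b\}$. Each layer has at most $N$ points. The first $q$ coordinates determine a point of $T$. We choose a coordinate $\iota$, a layer $\Lambda=\{x\in T:x_\iota=b\}$, and sets $B$ and $J$ in one of two ways.

*Case 1: some $x_0$ has $|\alpha_{x_0}|\ge1/2$.* Take $\alpha_{x_0}>0$, $B=\{x_0\}$, and $J=T\setminus\{x_0\}$. Every point of $J$ differs from $x_0$ in one of the first $q$ coordinates. So for some $\iota$, the layer $\Lambda$ through $x_0$ satisfies $\nu(T\setminus\Lambda)\ge\nu(J)/q$.

*Case 2: all $|\alpha_x|<1/2$.* Take $J=T$. For each $\iota\le q$, choose a layer of largest $\nu$-mass. These $q$ layers have at most one common point, so one of them, $\Lambda$, satisfies $\nu(T\setminus\Lambda)\ge1/(2q)$. Choose the sign of $\alpha$ so that its positive entries carry at least half of $\nu(\Lambda)$. Let $B=\{x\in\Lambda:\alpha_x\ge\nu(\Lambda)/(4N)\}$. The positive entries in $\Lambda\setminus B$ carry at most $\nu(\Lambda)/4$.

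Put $\beta=\nu(\Lambda)$ and $\sigma_x=\operatorname{sgn}\alpha_x$. In both cases, every layer in direction $\iota$ has $\nu$-mass at most $\beta$, and
$$
\nu(B)\ge\frac\beta4,\qquad\min_{x\in B}\alpha_x\ge\frac\beta{4N},\qquad T\setminus\Lambda\subseteq J,\qquad\nu(T\setminus\Lambda)\ge\frac{\nu(J)}{2d}.\tag{A.3}
$$

**Step 3: Two candidate distributions.** Give each $x\in T$ the mass
$$\delta\Big(\frac{|\alpha_x|}\beta+\frac1N\Big).$$
Each layer in direction $\iota$ receives at most $2\delta$, so the total is at most $2\delta(K+2)\le3\delta/t<1$. Add the remaining mass to a point $x_\dagger\in T$ whose $\iota$-th coordinate is at distance at least $1/2$ from $b$. We can use $x_\circ$ if $b\le1/2$, and any point of $S$ if $b=1$. By (A.3), the resulting masses satisfy $\mu(B)\ge\delta/4$ and
$$
\frac{\delta|\alpha_x|}{\beta\mu_x}\le1\ \text{ on }T,\qquad\frac{\delta|\alpha_x|}{\beta\mu_x}\ge\frac15\ \text{ on }B.\tag{A.4}
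$$

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ with $\chi(0)=1$ and support in the ball of radius $1/4$. Define
$$
\ell^\pm(x)=x_\iota-b\pm\delta,\qquad U^\pm(x)=\kappa\Big\{\ell^\pm(x)\pm\epsilon\sum_{p\in T\setminus\Lambda}\sigma_p\,\chi\Big(\frac{x-p}t\Big)\Big\}.
$$
Let $P^\pm$ have covariate law $\mu$ and conditional mean $U^\pm$. We check that both belong to $\mathcal T_h$.

- The bumps have disjoint supports, on which $|\ell^\pm|\ge t/2\ge2\epsilon$. Hence $U^\pm=w^\pm\ell^\pm$ with $\kappa/2\le w^\pm\le3\kappa/2$. Also $|U^\pm|\le1/2$.
- The sum of the bumps has Hölder norm at most $C\epsilon t^{-h}$. So $U^\pm$ lies in the unit ball for small $c_0$.
- The set $\{|\ell^\pm|\le s\}$ has no mass if $s<\delta$. If $\delta\le s<1/4$, it excludes $x_\dagger$ and contains at most $2s/t+1$ layers, so its mass is at most $2\delta(2s/t+1)\le3s$. For $s\ge1/4$, the margin condition is trivial.

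Finally, $U^\pm=\pm\kappa\delta$ on $\Lambda$, and $|U^\pm|\ge\kappa t/2$ on $T\setminus\Lambda$. Thus both distributions satisfy (a).

**Step 4: One candidate satisfies (b).** Suppose that neither does. For each sign there is then an array $(\widehat\mu^\pm,\widehat u^\pm)$ satisfying (A.1), and a minimizer $y^\pm\in\mathcal G|_T$ that takes the correct action at some point of $B$. By (A.2), there are scalars $\lambda^\pm$ with
$$
\Psi_{\widehat u_x^\pm}'(y_x^\pm)=-\lambda^\pm\sigma_xr_x^\pm,\qquad r_x^\pm=\frac{\delta|\alpha_x|}{\beta\widehat\mu_x^\pm},\qquad x\in T.\tag{A.5}
$$
By (A.4), $0\le r_x^\pm\le2$ on $T$ and $r_x^\pm\ge1/10$ on $B$.

At a point of $B$ where $y_x^+\ge0$, convexity and $\Psi_u'(0)=-u$ give $\lambda^+r_x^+\le\widehat u_x^+\le3\kappa\delta/2$. Hence $\lambda^+\le15\kappa\delta$. In the same way, a point of $B$ where $y_x^-<0$ gives $\lambda^-\ge-15\kappa\delta$. Therefore
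$$\lambda^+r_x^+\le z_1,\qquad\lambda^-r_x^-\ge-z_1\qquad\text{for all }x\in T.\tag{A.6}$$

Since $\Psi_u'$ is strictly increasing, (A.5) and (A.6) imply
$$
\sigma_xy_x^+\ge\sigma_xG(\widehat u_x^+,\sigma_xz_1),\qquad\sigma_xy_x^-\le\sigma_xG(\widehat u_x^-,-\sigma_xz_1).
$$
Lemma A.1 and (A.1) now give
$$
\sigma_x(y_x^+-y_x^-)\ge\sigma_x\{G(U^+(x),0)-G(U^-(x),0)\}-61A\kappa\delta.
$$
Off $\Lambda$, we have $\sigma_x\{U^+(x)-U^-(x)\}\ge2\kappa(\epsilon-\delta)\ge\kappa\epsilon$, so the first term on the right is at least $\kappa\epsilon/A$. On $\Lambda$, that term is at least $-2A\kappa\delta$. Multiply by $|\alpha_x|$, sum over $J$, and use (A.3):
$$
\sum_{x\in J}\alpha_x(y_x^+-y_x^-)\ge\kappa\,\nu(J)\Big(\frac\epsilon{2dA}-63A\delta\Big)=A\kappa\delta\,\nu(J).
$$

In Case 2, $J=T$ and the right side is positive. In Case 1, the right side is nonnegative, and the omitted term is positive because $y_{x_0}^+\ge0>y_{x_0}^-$. In both cases $\sum_{x\in T}\alpha_x(y_x^+-y_x^-)>0$, which contradicts (A.2). ■

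**Proof of Theorem 4.1:** Take $q=d$ and $K=\lceil k^{1/d}\rceil$. Then $|\Gamma|>k$, so Lemma A.2 applies. With $\widehat\mu=\mu$ and $\widehat u=U$, its criterion is $L^*$. Every minimizer has regret at least $\kappa\delta^2/4\ge ck^{-2h/d}$. ■

### A.2 Proofs for Sections 5 and 6: Lower Bounds

**Proof of Theorems 5.1 and 6.1(i):** We use two choices of grid. In each, $t$ is the smallest number of the form $1/(2K)$ that satisfies the stated inequality.

- Grid (I): $h=1$, $q=d$, and $nt^{d+2}\ge C_0\log n$, where $C_0$ is a large constant.
- Grid (II): $q<d$ and $nt^{3h+q}\ge1$.

Use (I) when $h=1$, and (II) with $q=d-1$ when $h>1$. Then $t^{2h}\asymp\rho_n$. For each $n$, one of the following two cases applies. All bounds below are uniform over $\mathcal G_n$.

**Case A: $\mathcal G_n$ does not interpolate $\Gamma\cup\{x_\circ\}$.** Let $P_n$ be the distribution from Lemma A.2. In fold $v$, let $\widehat\mu_{x,v}$ be the frequency of $x$, and let $\widehat u_{x,v}$ be the mean outcome at $x$. The criterion of that fold is proportional to $\sum_x\widehat\mu_{x,v}\Psi_{\widehat u_{x,v}}(g(x))$.

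Apply the Chernoff bound to the counts, and then Hoeffding's inequality to the means. Since $\mu_x\ge\delta/N$, condition (A.1) holds in every fold outside an event of probability at most
$$4m|T|\exp(-cn\delta^3/N).$$
For large $n$ we have $|T|\le n$. Moreover, $n\delta^3/N$ is at least $c_0^3C_0\log n$ for grid (I), and at least $c_0^3/t$ for grid (II). The probability therefore tends to zero if $C_0$ is large.

When (A.1) holds in every fold, each $\widehat g_v$ is wrong throughout $B$. So is their average, and $R(\widehat g)\ge\kappa\delta^2/4$. The pooled frequencies and means also satisfy (A.1), so $\widehat u_xa_*(x)\ge\kappa\delta/2$ on $T$. Consequently,
$$
\widehat R(\widehat g)=\sum_{x:\,\operatorname{sgn}\widehat g(x)\ne a_*(x)}\widehat\mu_x\widehat u_xa_*(x)\ge\frac{\kappa\delta^2}{16}.
$$

**Case B: $\mathcal G_n$ interpolates $\Gamma\cup\{x_\circ\}$.** Put
$$
\ell(x)=x_d+t^h,\qquad U=\kappa\ell,\qquad\Gamma'=\{x\in\Gamma:\ell(x)\le\sqrt t\},\qquad\mu_x=\frac1{n\ell(x)^2}\quad(x\in\Gamma'),
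$$
and place the remaining mass at $x_\circ$. Write $\omega_x=\mu_x\ell(x)$ and $W=\sum_{x\in\Gamma'}\omega_x$.

For grid (I), $\ell$ takes each value $jt$, $1\le j\le t^{-1/2}$, at $(K+1)^{d-1}$ points of $\Gamma'$. Thus, for large $n$,
$$\mu(\Gamma')\le\frac2{nt^{d+1}}\le t,\qquad W\asymp\frac{\log(1/t)}{nt^d}\asymp t^2.$$
For grid (II), $\ell=t^h$ on $\Gamma'=\Gamma$. Thus
$$\mu(\Gamma')\le\frac1{nt^{q+2h}}\le t^h,\qquad W\asymp\frac1{nt^{q+h}}\asymp t^{2h}.$$
In both cases $\max_x\omega_x/W\to0$. Since $\ell\ge t^h$ on $\Gamma'$ and $\ell(x_\circ)>1$, the margin condition holds. This defines $P_n\in\mathcal T_h$.

Let $n_{x,v}$ be the count of $x$ in fold $v$. Since $n\mu_x\ge1/t$, the Chernoff bound gives $n_{x,v}=(1+o(1))n\mu_x/m$ uniformly over the support and the folds, with probability tending to one. Condition on covariates with this property.

For $x\in\Gamma'$, the variables $\xi_{x,v}=\widehat u_{x,v}/\ell(x)$ are independent, with mean $\kappa$ and variance $m+o(1)$. By the Berry–Esseen theorem, their laws converge uniformly to $\mathcal N(\kappa,m)$. Hence the independent events
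$$E_x=\{\xi_{x,v}\le-1\text{ for all }v\}$$
have probability at least some $p_0=p_0(m)>0$. Because $\max_x\omega_x/W\to0$, Chebyshev's inequality gives
$$\mathbb P\Big\{\sum_{x\in\Gamma'}\omega_x\mathbf 1_{E_x}\ge p_0W/2\Big\}\to1.\tag{A.7}$$

By Hoeffding's inequality, $|\widehat u_{x,v}-U(x)|\le t^{1/4}$ at all support points and in all folds, with probability tending to one. On that event, interpolation gives $\widehat g_v(x)=G(\widehat u_{x,v},0)$, which has the sign of $\widehat u_{x,v}$. So $\widehat g$ is correct at $x_\circ$, and it is wrong at $x$ whenever $E_x$ occurs. By (A.7), $R(\widehat g)\ge\kappa p_0W/2$ with probability tending to one.

For the value, put $\bar\xi_x=m^{-1}\sum_v\xi_{x,v}$ and $\eta_x=m^{-1}\sum_v|\xi_{x,v}|$. We have $G(u,0)=(1+o(1))u/\phi''(0)$ as $u\to0$. Therefore, uniformly over $\Gamma'$,
$$
\widehat g(x)=\frac{\ell(x)}{\phi''(0)}\{\bar\xi_x+o(1)\eta_x\},\qquad\widehat\mu_x\widehat u_x=\omega_x\{\bar\xi_x+o(1)\eta_x\}.
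$$
In particular, $\widehat g(x)<0$ implies $\bar\xi_x\le o(1)\eta_x$, while $E_x$ implies $\bar\xi_x\le-1$. It follows that
$$
-\widehat R(\widehat g)=-\sum_{x\in\Gamma'}\widehat\mu_x\widehat u_x\mathbf 1\{\widehat g(x)<0\}\ge\sum_{x\in\Gamma'}\omega_x\mathbf 1_{E_x}-o(1)\sum_{x\in\Gamma'}\omega_x\eta_x.
$$
The last term is $o_p(W)$, since the $\eta_x$ have bounded conditional means. By (A.7), $|\widehat R(\widehat g)|\ge p_0W/4$ with probability tending to one. ■

**Proof of Theorem 5.3(ii):** We first show that Lemma A.2 holds for the hinge loss when $q=h=1$. Set $A=1$ in the definition of $\epsilon$, and drop the condition involving $z_0$. Steps 1 and 3 do not use the loss.

In Step 2, layers are now single points. Let $x_0$ maximize $|\alpha_x|$, take $\alpha_{x_0}>0$, and put $\Lambda=B=\{x_0\}$ and $J=T\setminus\{x_0\}$. Then (A.3) holds.

In Step 4, (A.5) holds with subgradients. That is, $y_x^\pm$ minimizes
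$$F_x^\pm(y)=\Psi_{\widehat u_x^\pm}(y)+\lambda^\pm\sigma_xr_x^\pm y.$$
The derivation of (A.6) is unchanged. For $x\in J$ we have $\sigma_x(\widehat u_x^+-\widehat u_x^-)\ge\kappa(\epsilon-\delta)>4z_1$. Also, $\phi(y)-\phi(-y)$ has slope at most $-1$ everywhere. Hence $\sigma_x(F_x^+-F_x^-)$ is strictly decreasing.

Optimality gives $(F_x^+-F_x^-)(y_x^+)\le(F_x^+-F_x^-)(y_x^-)$, so $\sigma_x(y_x^+-y_x^-)\ge0$ on $J$. Together with $y_{x_0}^+>y_{x_0}^-$, this contradicts (A.2).

Now repeat the regret part of the preceding proof with grid (II) and $q=h=1$, so that $t\asymp n^{-1/4}$. Case A uses only Lemma A.2. Case B uses only that a minimizer of $\Psi_u$ is negative when $u<0$. Both cases give regret at least $ct^2$ with probability tending to one. ■

### A.3 Proofs for Sections 5 and 6: Upper Bounds

Write $D_g=\{x:\operatorname{sgn}g(x)\ne a_*(x)\}$. Then $R(g)=\mathbb E[|U|\mathbf 1_{D_g}]$ and $\widehat R(g)=\mathbb E_n[Ya_*\mathbf 1_{D_g}]$.

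**Lemma A.3:** *Let $P\in\mathcal P$. Let $\mathcal Z\subseteq\mathcal X$ be a fixed set on which a linear space $\mathcal G$ has dimension at most $k$, where $k\ge1$. Put $u=\inf_{\mathcal Z}|U|$, and suppose that $\gamma=k\log n/n\le1$. With probability at least $1-n^{-2}$, for all $g\in\mathcal G$ and both $f\in\{Ya_*,|U|\}$,*
$$
\big|\mathbb E_n[f\mathbf 1_{D_g\cap\mathcal Z}]-r_g\big|\le\frac{r_g}2+C\min\{\gamma^{2/3},\gamma/u\},\qquad\text{where}\quad r_g=\mathbb E[|U|\mathbf 1_{D_g\cap\mathcal Z}].
$$

**Proof of Lemma A.3:** Consider the events $\{X\in D_g\cap\mathcal Z,\ \pm f>s\}$ with $s\in[0,1]$. By Lemma B.1, they have at most $4(2n+1)^{k+1}$ traces on $2n$ points. Apply Lemma B.2 and integrate over $s$. This bounds the left side by
$$C\big\{\sqrt{\gamma P(D_g\cap\mathcal Z)}+\gamma\big\}.$$
Assumption 2.1 gives $P(D_g\cap\mathcal Z)\le\inf_{s>0}(4s+16r_g/s)=16\sqrt{r_g}$. We also have $P(D_g\cap\mathcal Z)\le r_g/u$. Young's inequality, applied to each of these bounds, gives the result. ■

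For Example I, take $\mathcal Z=\mathcal X$ and let $\mathcal G$ be the affine functions. The maximum score estimator has $\widehat R\le0$. By the lemma, both its $R$ and its $|\widehat R|$ are then at most $C(\log n/n)^{2/3}$, with probability at least $1-n^{-2}$.

**Proof of Theorems 5.2 and 6.1(ii):** Let $\mathcal X_j$ be the union of the cubes $Q$ with $jt\le\inf_Q|\ell|<(j+1)t$. Since $|\ell|\le8$, only $0\le j\le8/t$ occur. Each $\mathcal X_j$ lies in two slabs of width $Ct$, so it contains at most $Ct^{1-d}$ cubes. The margin condition gives
$$P(\mathcal X_0\cup\dots\cup\mathcal X_j)\le C(j+1)t.\tag{A.8}$$

**Part (i).** Since $\Psi_u'(0)=-u$, the fitted action follows the majority in every cube that has a strict majority.

Take $Q\subseteq\mathcal X_j$ with $j\ge1$ and $P(Q)>0$. The optimal action is constant on $Q$. The variable $S_Q=\mathbb E_n[Ya_*\mathbf 1_Q]$ has mean $r_Q\ge jtP(Q)/16$ and variance at most $P(Q)/n$. An error in $Q$ requires $S_Q\le0$. The contribution of $Q$ to $R+|\widehat R|$ is therefore at most
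$$(r_Q-S_Q)\mathbf 1\{S_Q\le0\}\le(S_Q-r_Q)^2/r_Q,$$
whose expectation is at most $16/(njt)$. Summing over these cubes gives $C\log(1/t)/(nt^d)$.

The set $\mathcal X_0$ contributes at most $Ct^2$ to $R$. A cube $Q\subseteq\mathcal X_0$ contributes at most $|\mathbb E_n[Ya_*\mathbf 1_Q]|+|\mathbb E_n[Y\mathbf 1_Q]|$ to $|\widehat R|$. This has expectation at most $C\{tP(Q)+\sqrt{P(Q)/n}\}$. By (A.8) and the Cauchy–Schwarz inequality,
$$
\mathbb E\big[R(\widehat g)+|\widehat R(\widehat g)|\big]\le C\Big\{t^2+\sqrt{t^{2-d}/n}+\frac{\log(1/t)}{nt^d}\Big\}\le Ct^2.
$$

**Part (ii).** Put $s=t^{(2h+1)/3}$, so that $s^2$ is the claimed rate. Because $h>1$, we have $t^{2h}\log n=o(s^2)$.

The squared loss is $(Y-g(X))^2$. Given the covariates, the fit in each cube is an orthogonal projection of bounded rank. Comparing with a Taylor polynomial of $U$ gives
$$\mathbb E\,\mathbb E_n[(\widehat g-U)^2\mathbf 1_Q]\le C\{1/n+t^{2h}P(Q)\}.$$

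Let $\widetilde R=\mathbb E_n[|U|\mathbf 1_{D_{\widehat g}}]$. On $D_{\widehat g}$ we have $|U|\le|\widehat g-U|$, and hence $|U|\le16(\widehat g-U)^2/|\ell|$. Use this bound where $|\ell|>s$, and use the margin condition elsewhere:
$$
\mathbb E\widetilde R\le Cs^2+C\sum_j\frac{t^{1-d}/n+t^{2h}P(\mathcal X_j)}{\max\{s,jt\}}\le C\Big\{s^2+\frac{t^{2h+1}}s+t^{2h}\log n\Big\}\le Cs^2.
$$
The second inequality uses (A.8) and summation by parts.

Now apply Lemma A.3 on each $\mathcal X_j$, with $\gamma\asymp t^{1-d}\log n/n\asymp s^3$. The remainder terms sum to at most $C\{\gamma^{2/3}+\gamma t^{-1}\log n\}\le Cs^2$. Outside an event of probability $O(1/n)$, we obtain
$$R(\widehat g)\le2\widetilde R+Cs^2,\qquad|\widehat R(\widehat g)|\le\tfrac32R(\widehat g)+Cs^2.$$
Both $R$ and $|\widehat R|$ are at most one, so taking expectations finishes the proof. ■

**Proof of Theorem 5.3(i):** The additive sieve has dimension at most $d/t$ and contains the constants. It also contains a $\{-1,1\}$-valued function $g_0$ that equals $a_*$ wherever $|\ell|>t$. Thus $R(g_0)\le Ct^2$.

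Let $\bar g=\frac12\int_{-1}^1\operatorname{sgn}(\widehat g-s)\,ds$, which is $\widehat g$ clipped to $[-1,1]$. Clipping does not increase the hinge loss, so
$$1-\mathbb E_n[Y\bar g]\le\mathbb E_n\phi(Y\widehat g)\le1-\mathbb E_n[Yg_0].$$
Since $\widehat R(g)=\frac12\mathbb E_n[Y(a_*-\operatorname{sgn}g)]$, this says that $\int_{-1}^1\widehat R(\widehat g-s)\,ds\le2\widehat R(g_0)$.

A point misclassified by $\widehat g$ is also misclassified by $\widehat g-s$ for all $s$ in one half of $[-1,1]$. Apply Lemma A.3 with $\mathcal Z=\mathcal X$ and $\gamma=d\log n/(nt)\asymp t^3$. With probability at least $1-n^{-2}$,
$$
R(\widehat g)\le\int_{-1}^1R(\widehat g-s)\,ds\le4\widehat R(g_0)+Ct^2\le6R(g_0)+Ct^2\le Ct^2.
$$
Taking expectations gives the claim. ■

**Proof of Corollary 6.1:** Write
$$\widehat V_n(\widehat g)-V_0=\{\widehat V_n(g_*)-V_0\}-\widehat R(\widehat g).$$
The first term is a centered mean of Bernoulli variables with parameter $V_0\in[1/2,3/4]$. It is $O_p(n^{-1/2})$ and satisfies the central limit theorem along every sequence.

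The sequence $\sqrt n\rho_n$ is bounded away from zero if $h\le d-1$. It diverges if $h=1$ or $h<d-1$. Theorem 6.1(i) therefore gives (i) and (ii). Finally, $(4h+2)/(6h+3d)>1/2$ exactly when $h>(3d-4)/2$, so Theorem 6.1(ii) gives (iii). ■

## B Auxiliary Results from the Literature

**Lemma B.1 (Devroye, Györfi, and Lugosi, 1996, Chapter 13):** *If $\mathcal G$ is a linear space of dimension $k$, the sets $\{g\ge0\}$, $g\in\mathcal G$, have VC dimension at most $k$. They have at most $(r+1)^k$ traces on any $r$ points.*

**Lemma B.2 (Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1):** *Suppose that a class of events has at most $\mathbb S$ traces on any $2n$ points. Let $\widehat P$ be the empirical measure, and let $\tau=\log(4\mathbb S/\eta)/n$ for $\eta\in(0,1)$. Each of the inequalities*
$$P(E)-\widehat P(E)\le2\sqrt{\tau P(E)},\qquad\widehat P(E)-P(E)\le2\sqrt{\tau\widehat P(E)}$$
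*holds for all $E$ in the class with probability at least $1-\eta$. When both hold, $|\widehat P(E)-P(E)|\le2\sqrt{\tau P(E)}+4\tau$.*
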